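\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\supp}{\mathrm{support}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tx}{\tilde x}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[The Limits of Double Selection]{The Limits of Double Selection for Logistic Regression with Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The double selection method of Belloni, Chernozhukov and Wei estimates one coefficient of a logistic model. It runs a Lasso for the outcome, adds controls that predict the regressor of interest, and refits by maximum likelihood. Its theory requires both regressions to be sparse. We determine how far the second requirement can be relaxed if the second step may be any rule that sees the outcomes only through the first-step fit. We assume i.i.d., sub-Gaussian, well-conditioned regressors, at most polynomially many controls, and $s$ relevant controls in the outcome equation, where $s\log^2n=o(\sqrt n)$. Without sparsity in the second regression, the best worst-case rate over all such rules is $n^{-1/2}+(s\sqrt{\log n}/n)^{2/3}$. If $s^4\log^2n/n\to0$, a randomized stepwise rule, tuned with $s$, makes the usual Wald interval uniformly valid without sample splitting. If $s^4\log^2n/n\to\infty$, the worst-case coverage of every rule tends to zero, however many controls it selects. We also obtain matching bounds for every intermediate degree of sparsity of the second regression.
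\end{abstract}

\maketitle

\section{Introduction}

A regression fitted after variable selection generally yields confidence intervals that are not uniformly valid \cite{LP}. Double selection, introduced for linear models in \cite{BCH}, repairs this by keeping the controls that predict the regressor of interest along with those that predict the outcome. Belloni, Chernozhukov and Wei \cite{BCW} extended it to logistic regression. They proved that it is first-order equivalent to an estimator built on an orthogonal estimating equation, and they recommended it on the strength of their simulations. Much of its appeal is that the final output is an ordinary logistic regression.

The theory in \cite{BCW} needs two vectors to have $o(\sqrt n/\log(p\vee n))$ relevant entries, where $n$ is the sample size and $p$ the number of controls. One is the coefficient vector $\beta_0$ of the controls in the outcome equation. The other is the coefficient vector $\theta_0$ of a variance-weighted regression of the regressor of interest on the controls. A condition of the first kind is essentially necessary for any method \cite{CG,CGM}. The second is harder to interpret, since the weights depend on the unknown outcome model, and it is not intrinsic to the problem. Debiased estimators avoid it in linear models \cite{JM} and in logistic models \cite{GRHC}. One may therefore hope that a better second selection step would free double selection from it too.

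We show that this is possible only up to a fourth-root threshold. We keep the first step and the final refit of \cite{BCW}, and we let the set of controls be an arbitrary function of the regressors, the first-step fit and random numbers. There is no limit on its size or on the computation used to find it. The regressors are i.i.d., sub-Gaussian and well conditioned, $p$ is at most polynomial in $n$, and $\|\beta_0\|_0\leq s$ with $s\log^2n=o(\sqrt n)$. When $\theta_0$ is only bounded in norm, the optimal worst-case rate for the coefficient of interest $\alpha_0$ within this class of estimators is
\begin{equation}\label{eq:intro}
\frac1{\sqrt n}+\Big(\frac{s\sqrt{\log n}}{n}\Big)^{2/3}.
\end{equation}
For $s\ll n^{1/4}/\sqrt{\log n}$, a new second step gives uniformly valid Wald intervals with no sparsity of $\theta_0$. The original second step does not, even when $\beta_0=0$. For $s\gg n^{1/4}/\sqrt{\log n}$, the worst-case coverage of every rule tends to zero. Giving the rule an independent sample of size $n$, to be used in any way, moves this threshold by at most the factor $\sqrt{\log n}$. More generally, we find the optimal rate under any bound on the sparse approximation errors of $\theta_0$.

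The rate balances two biases. Suppose that the regressor of interest depends equally on $k$ controls, of which an unknown $s$ affect the outcome too weakly for the first step to find them. A rule that omits most of the $k$ controls incurs an omitted variable bias of order $s\sqrt{\log n/(nk)}$. A rule that keeps a fixed fraction of them incurs a bias of order $k/n$, because the link is curved. We arrange for the two biases to have the same sign, and we equate their sizes.

Each bias is known separately. The closest lower bounds are those of W\"uthrich and Zhu \cite{WZ}, who quantify the omitted variable bias of the post double Lasso in linear models. We follow them in placing coefficients below the Lasso threshold. The effect of many covariates on nonlinear estimators is studied in \cite{Portnoy,CJM,SC}. Those results concern a given selector or a given set of covariates. Our lower bound must exclude every way of trading one bias against the other, and it rests on an expansion of the refit that holds for all subsets of controls at once. For the upper bound we use forward--backward selection in the spirit of \cite{Zhang}; see also \cite{Kozbur} for forward selection in econometrics. The main obstacle is that the estimated weights make the selected set depend on the outcomes. This dependence need not be negligible when $\theta_0$ cannot be estimated consistently. We control it by adding noise to the first-step estimate, an idea taken from adaptive data analysis and selective inference \cite{Dwork,RZ,TT}.

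Section \ref{sec:setup} describes the model and the procedures. Section \ref{sec:main} states the results and Section \ref{sec:disc} discusses their scope. Appendix \ref{app:proofs} proves the theorems, using three lemmas collected in Appendix \ref{app:aux}.

\subsection{Notation}
We write $\En[f_i]=n^{-1}\sum_{i\leq n}f_i$, $\|f_i\|_{2,n}=\En[f_i^2]^{1/2}$ and $L=\log n$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_0$ counts non-zero entries. For an index set $A$, $v_A$ is the restriction of $v$ to $A$, padded with zeros when needed. Constants $c,C>0$ may change from line to line. They depend only on the constant $C_0$ of Condition S below, as do the constants in $\lesssim$ and $\asymp$. We write $a\lesssim_Pb$ for $a=O_\Pr(b)$. An event holds with high probability if its probability tends to one.

\section{Setup and Method}\label{sec:setup}

We observe i.i.d.\ triples $(y_i,d_i,x_i)\in\{0,1\}\times\RR\times\RR^p$, $i=1,\ldots,n$, with
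\begin{equation}\label{eq:model}
\Ep[y_i\mid d_i,x_i]=G(d_i\alpha_0+x_i'\beta_0),\qquad G(t)=e^t/(1+e^t).
\end{equation}
Put $\tx_i=(d_i,x_i')'$, $\eta_0=(\alpha_0,\beta_0')'$, $w_i=G'(\tx_i'\eta_0)$ and $\eps_i=y_i-G(\tx_i'\eta_0)$. The auxiliary regression of \cite{BCW} is
$$\theta_0=\arg\min_\theta\Ep[w_i(d_i-x_i'\theta)^2].$$
Let $\Lambda(\eta)=\En[\log(1+e^{\tx_i'\eta})-y_i\tx_i'\eta]$. The \emph{refit} on $S\subseteq\{1,\ldots,p\}$ is the minimizer of $\Lambda(\alpha,\beta)$ subject to $\supp(\beta)\subseteq S$. It is defined arbitrarily if there is no unique minimizer.

\subsection{The class of estimators}
Table \ref{tab:template} is the algorithm of \cite{BCW} with its second step left open.

\begin{definition}\label{def:rule}
A \emph{selection rule} is a measurable map that takes the regressors $(\tx_i)_{i\leq n}$, the output $(\hat\eta,\widetilde\eta)$ of Step 1, and random numbers independent of the data, and returns a set $S\subseteq\{1,\ldots,p\}$.
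\end{definition}

\begin{table}[ht]
\hrule\smallskip
\begin{center}\textbf{Selection Followed by a Logistic Refit}\end{center}
\begin{enumerate}
\item[\bf Step 1] With $\psi_j=\|\tx_{ij}\|_{2,n}$ and $\lambda_1=0.55\sqrt n\,\Phi^{-1}(1-0.05/\{n\vee p\log n\})$, compute
$$\hat\eta=(\hat\alpha,\hat\beta)\in\arg\min_\eta\ \Lambda(\eta)+\frac{\lambda_1}{n}\sum_j\psi_j|\eta_j|.$$
Let $\hat T=\supp(\hat\beta)$, and let $\widetilde\eta$ be the refit on $\hat T$.
\item[\bf Step 2] Choose $S$ by a selection rule.
\item[\bf Step 3] Let $\check\eta=(\check\alpha,\check\beta)$ be the refit on $S$ and $\check w_i=G'(\tx_i'\check\eta)$. Report $\check\alpha$ and
$$\CR=\{\alpha:|\alpha-\check\alpha|\leq\hat\Sigma_n\Phi^{-1}(1-\xi/2)/\sqrt n\},$$
where $\hat\Sigma_n^2=\{\En[\check w_i(d_i,x_{iS}')'(d_i,x_{iS}')]^{-1}\}_{11}$.
\end{enumerate}
\hrule\medskip
\caption{The estimators studied in this paper. The nominal level $1-\xi\in(0,1)$ is fixed.}\label{tab:template}
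\end{table}

The \emph{original rule} of \cite{BCW} takes $S=\hat T\cup\supp(\hat\theta)$, where
\begin{equation}\label{eq:original}
\hat\theta\in\arg\min_\theta\ \En[\hat w_i(d_i-x_i'\theta)^2]+\frac{4\lambda_1}{n}\sum_j\hat\Gamma_j|\theta_j|.
\end{equation}
Here $\hat w_i=G'(\tx_i'\widetilde\eta)$ and $\hat\Gamma_j^2=\En[\hat w_ix_{ij}^2\hat v_i^2]$, and the $\hat v_i$ are the residuals of a preliminary post-Lasso regression of $\hat w_i^{1/2}d_i$ on $\hat w_i^{1/2}x_i$. Definition \ref{def:rule} also covers \eqref{eq:original} with a cross-validated penalty, unweighted or logistic regressions of $d_i$ on $x_i$, best subset search in those regressions, and the rule that keeps all controls.

\subsection{A randomized stepwise rule}
Table \ref{tab:rule} gives the rule that attains our lower bound. Each of its moves lowers $\RSS(A)+\frac34\kappa^2|A|$ by more than $\kappa^2/4$. The search therefore stops after at most $4\RSS(\emptyset)/\kappa^2$ moves.

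\begin{table}[ht]
\hrule\smallskip
\begin{center}\textbf{Randomized Stepwise Rule}\end{center}
\begin{enumerate}
\item[\bf Step 2a] Given integers $s$ and $k$, set $\kappa=k/(s\sqrt{nL})$ and $\sigma=\kappa/\sqrt L$. Draw $\eta^*\sim N(\widetilde\eta,\sigma^2I_{p+1})$ and put
$$\bar\eta_j=\eta_j^*\,1\{|\eta_j^*|>2\sigma\sqrt{\log(p\vee n)}\},\qquad\bar w_i=G'(\tx_i'\bar\eta).$$
\item[\bf Step 2b] Let $\RSS(A)=\min\{\En[\bar w_i(d_i-x_i'\theta)^2]:\supp(\theta)\subseteq A\}$. Start from $A=\emptyset$. As long as it is possible, add a control that lowers $\RSS$ by more than $\kappa^2$, or delete one that raises it by less than $\kappa^2/2$. Call the final set $\hat A$.
\item[\bf Step 2c] Return $S=\hat T\cup\hat A$.
\end{enumerate}
\hrule\medskip
\caption{A replacement for Step 2. When several moves are available, the first in a fixed order is made.}\label{tab:rule}
\end{table}

\section{Main Theoretical Results}\label{sec:main}

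Fix a constant $C_0$ larger than a suitable absolute constant. Let $s\geq1$ be an integer and let $C_0\geq a_1\geq a_2\geq\cdots\geq0$. Both $s$ and the sequence $(a_k)$ may depend on $n$.

\medskip\noindent{\bf Condition S.} (i) The data are i.i.d.\ and obey \eqref{eq:model} with $p\leq n^{C_0}$. (ii) For every unit vector $v$, $\Ep[\exp\{(\tx_i'v)^2/C_0^2\}]\leq2$ and $\Ep[w_i(\tx_i'v)^2]\geq1/C_0$. (iii) $\|\beta_0\|_0\leq s$, $\|\eta_0\|\leq C_0$ and $\|\theta_0\|\leq C_0$. (iv) For every $k\geq1$, $\min_{\|\theta\|_0\leq k}\|\theta-\theta_0\|\leq a_k$.
\medskip

Let $\mathcal Q_n$ be the set of all distributions, of any dimension $p\leq n^{C_0}$, that satisfy Condition S. The sequence $(a_k)$ describes the sparsity of $\theta_0$, and part (iv) is vacuous when $a_k\equiv C_0$. Our results depend on $s$ and $(a_k)$ through the \emph{critical number of controls}
\begin{equation}\label{eq:kn}
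k_n=\min\{k\geq1:\ k^{3/2}\geq s\sqrt{n\log n}\;a_k\}.
\end{equation}
Let $k_n^\circ$ be defined in the same way with $\sqrt n$ in place of $\sqrt{n\log n}$.

\begin{theorem}[Lower Bound for Every Selection Rule]\label{thm:lower}
Suppose that $s\log^2n=o(\sqrt n)$.
\begin{enumerate}
\item[(i)] If $k_n/\sqrt n\to\infty$, then for every sequence of selection rules there are $Q_n\in\mathcal Q_n$ such that
$$\Pr_{Q_n}(\check\alpha-\alpha_0\geq c\,k_n/n)\to1\qquad\text{and}\qquad\Pr_{Q_n}(\alpha_0\in\CR)\to0.$$
\item[(ii)] Suppose that the rule also receives an independent sample of size $n$ from the same distribution. Then (i) holds with $k_n^\circ$ in place of $k_n$ in the hypothesis and the conclusion.
\end{enumerate}
\end{theorem}

The distributions in the proof have a binary $d_i$, fewer than $n^{2/3}$ controls, uniformly bounded regressors, and success probabilities in $[0.1,0.9]$. They share one law of the regressors and one value of $\alpha_0$, so the rule may even be told both. The next result shows that the bound in (i) is attained.

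\begin{theorem}[Estimation and Inference with the Stepwise Rule]\label{thm:upper}
Suppose that $s\log^2n=o(\sqrt n)$, and use the rule of Table \ref{tab:rule} with $k=k_n\vee\lceil s\log^2n\rceil$. Then, along every sequence $Q_n\in\mathcal Q_n$,
$$|\check\alpha-\alpha_0|\lesssim_Pn^{-1/2}+k_n/n,$$
and $|S|\lesssim k$ and $\hat\Sigma_n\asymp1$ with high probability. If in addition $k_n=o(\sqrt n)$, then
$$\hat\Sigma_n^{-1}\sqrt n(\check\alpha-\alpha_0)\rightsquigarrow N(0,1).$$
\end{theorem}

Call $r_n$ the \emph{optimal rate} if some sequence of selection rules has $|\check\alpha-\alpha_0|=O_\Pr(r_n)$ along all sequences $Q_n\in\mathcal Q_n$, and none has $|\check\alpha-\alpha_0|=o_\Pr(r_n)$ along all of them.

\begin{corollary}[Optimal Rate and Uniform Coverage]\label{cor:main}
Suppose that $s\log^2n=o(\sqrt n)$. The optimal rate is $n^{-1/2}+k_n/n$. If $k_n/\sqrt n\to0$, the rule in Theorem \ref{thm:upper} satisfies
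$$\sup_{Q\in\mathcal Q_n}|\Pr_Q(\alpha_0\in\CR)-(1-\xi)|\to0.$$
If $k_n/\sqrt n\to\infty$, every sequence of selection rules satisfies $\inf_{Q\in\mathcal Q_n}\Pr_Q(\alpha_0\in\CR)\to0$.
\end{corollary}

\begin{remark}[Three Special Cases]
Keep the assumption $s\log^2n=o(\sqrt n)$.
\begin{enumerate}
\item[(a)] \emph{No sparsity.} If $a_k\equiv C_0$, then $k_n\asymp(s^2n\log n)^{1/3}$. The optimal rate is \eqref{eq:intro}, and $k_n/\sqrt n\asymp(s^4\log^2n/n)^{1/6}$.
\item[(b)] \emph{Exact sparsity.} If $\|\theta_0\|_0\leq s_\theta$, take $a_k=C_01\{k<s_\theta\}$. Then $k_n\asymp s_\theta\wedge(s^2n\log n)^{1/3}$. Some rule is uniformly $\sqrt n$-consistent if and only if $s_\theta\wedge s^2\log n=O(\sqrt n)$.
\item[(c)] \emph{Approximate sparsity.} If $a_k=k^{-\gamma}$ with $0\leq\gamma<1/2$, then $k_n\asymp(s^2n\log n)^{1/(3+2\gamma)}$. The threshold for $s$ is $n^{1/4+\gamma/2}/\sqrt{\log n}$.
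\end{enumerate}
\end{remark}

A sharper analysis of the original algorithm would not yield Theorem \ref{thm:upper}. The second step has to be changed.

\begin{theorem}[The Original Rule without Sparsity of $\theta_0$]\label{thm:original}
Let $s=1$ and $a_k\equiv C_0$. There are $Q_n\in\mathcal Q_n$ with $\beta_0=0$ under which the original rule satisfies $\Pr_{Q_n}(\check\alpha-\alpha_0\geq cn^{-2/5})\to1$ and $\Pr_{Q_n}(\alpha_0\in\CR)\to0$.
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{Relation to Debiased Estimators and to Linear Models}
Theorem \ref{thm:lower} is a limit on refitting, and not on the information in the data. Guo, Rakshit, Herman and Chen \cite{GRHC} construct a $\sqrt n$-consistent, asymptotically normal estimator when $s\log p\sqrt{\log n}=o(\sqrt n)$. They assume sub-Gaussian, well-conditioned regressors and success probabilities bounded away from zero and one, but no sparsity of $\theta_0$. Our counterexamples meet these conditions. So refitting and debiasing, which agree to first order when $\theta_0$ is sparse, can differ by a power of $n$ when it is not. For $s=n^{2/5}$ and $a_k\equiv C_0$, the best refit converges at rate $n^{-2/5}\log^{1/3}n$.

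The gap comes from the curvature of the link. In a linear model with the regressors of our counterexamples, least squares on all controls is unbiased and $\sqrt n$-consistent. Extra controls are a safeguard there, whereas a logistic refit can tolerate only $O(\sqrt n)$ of them in the worst case.

\subsection{Relation to Unrestricted Selection}
Some restriction on the use of the outcomes is needed. Given any $\sqrt n$-consistent estimator, one could search for the subset whose refit is closest to it. The refit on $\supp(\beta_0)$ is $\sqrt n$-consistent, by Lemma \ref{lem:refit} and the expansion \eqref{eq:foc}. The triangle inequality then shows that the result of the search is $\sqrt n$-consistent too. Such a search only imitates a different estimator, and Definition \ref{def:rule} excludes it.

The definition also excludes some natural procedures, such as a first step with a smaller penalty on the estimation sample. Theorem \ref{thm:lower}(ii) covers these only when they are run on an independent sample. We do not treat bias-corrected refits such as that of \cite{Firth}, coverage at the boundary $k_n\asymp\sqrt n$, or tuning that adapts to unknown $s$ and $(a_k)$.

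\appendix
\section{Proofs of Theorems}\label{app:proofs}

Throughout, $n$ is sufficiently large.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We prove both parts together. In part (i) put $\ell=L$ and $k=k_n-1$. In part (ii) put $\ell=1$ and $k=k_n^\circ-1$.

\medskip\noindent Step 1. (The distributions.) Let $p=k$ and
$$\rho=\frac{k^{3/2}}{2C_0s\sqrt{n\ell}},\qquad\mu=\frac{\rho}{\sqrt k}(1,\ldots,1)'\in\RR^k,\qquad b=\frac15\sqrt{\ell/n}.$$
Since $k$ violates the inequality that defines $k_n$ or $k_n^\circ$, we have $\rho\leq a_k/(2C_0)\leq1/2$. Together with $\sqrt n=o(k)$ and $sL^2=o(\sqrt n)$, this gives
\begin{equation}\label{eq:orders}
(kL)^{3/2}=o(n),\qquad sL^2=o(k),\qquad s/L\to\infty,\qquad sb\to0.
\end{equation}
Let $d_i$ and the coordinates of $g_i\in\RR^k$ be independent uniform signs, and set $x_i=d_i(\mu+g_i)$. For a set $J\subseteq\{1,\ldots,k\}$ of size $s$, let $\beta_0$ equal $b$ on $J$ and zero elsewhere, and let $\alpha_0=1-\mu'\beta_0$. Then
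\begin{equation}\label{eq:sizes}
\mu_jb=\frac{k}{10C_0sn},\qquad\|\beta_0\|^2=o\Big(\frac{k}{nL}\Big),\qquad\frac{\|\beta_0\|}{\rho}\lesssim\ell\Big(\frac sk\Big)^{3/2}\to0.
\end{equation}
We have $\tx_i'\eta_0=d_i(1+g_i'\beta_0)$ and $|g_i'\beta_0|\leq sb\leq1$. As $G'$ is even, $w_i=G'(1+g_i'\beta_0)\geq G'(2)$. Moreover $\tx_i'v=d_i(v_0+\mu'v_1+g_i'v_1)$ for $v=(v_0,v_1')'$, so Condition S(ii) holds.

Put $\gamma_1=G'(1)>0$ and $\gamma_2=-G''(1)>0$. Since $|w_i-\gamma_1|\leq|g_i'\beta_0|$, H\"older's inequality gives, with errors measured in norm,
$$\Ep[w_ix_ix_i']=\gamma_1(I+\mu\mu')+O(\|\beta_0\|),\qquad\Ep[w_id_ix_i]=\gamma_1\mu+O(\|\beta_0\|).$$
Hence $\theta_0=\mu/(1+\rho^2)+O(\|\beta_0\|)$ and $\|\theta_0\|\leq2\rho\leq a_k$. The error of the best $j$-sparse approximation to $\theta_0$ is thus at most $a_k\leq a_j$ for $j<k$, and it is zero for $j\geq k$. Each of these distributions therefore belongs to $\mathcal Q_n$.

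We draw $J$ uniformly at random and prove the claims under the resulting mixture. They then hold for some deterministic sequence of sets $J$.

Let $\tilde y_i=y_i$ if $d_i=1$ and $\tilde y_i=1-y_i$ otherwise. A logistic regression of $y_i$ on $(d_i,x_{iS})$ is the same as one of $\tilde y_i$ on $(1,\mu_S+g_{iS})$. Define
$$e_i=\tilde y_i-G(1+g_i'\beta_0),\qquad h_i=(1,g_i')',\qquad H=\En[h_ih_i'],\qquad N=\sum_i\tilde y_i.$$
Given $J$ and the regressors, the $e_i$ are independent and centered. By Hoeffding's inequality and Lemma \ref{lem:uniform}(i), with high probability
\begin{equation}\label{eq:basic}
\|\En[e_ih_i]\|_\infty\leq0.71\sqrt{L/n},\qquad\|H-I\|\lesssim\sqrt{kL/n}.
\end{equation}
By \eqref{eq:orders}, Lemma \ref{lem:uniform}(ii) applies to $h_i$ and all unit vectors of $\RR^{k+1}$.

\medskip\noindent Step 2. (The Lasso selects no control.) We have $\lambda_1/n=(0.55\sqrt2+o(1))\sqrt{L/n}$, where $0.55\sqrt2>0.77$. The loading of $d_i$ is one and the others are $1+o(1)$. Let $\alpha^*$ minimize the penalized criterion subject to $\beta=0$. Then $|\En[\tilde y_i]-G(\alpha^*)|\leq\lambda_1/n$, so $G(\alpha^*)=G(1)+o_\Pr(1)$. The score of control $j$ at $(\alpha^*,0)$ is
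\begin{align*}
&\En[e_ig_{ij}]+\En[\{G(1+g_i'\beta_0)-G(1)\}g_{ij}]\\
&\qquad+\{G(1)-G(\alpha^*)\}\En[g_{ij}]+\mu_j\{\En[\tilde y_i]-G(\alpha^*)\}.
\end{align*}
The mean of the second term is at most $b/4$ in absolute value, and its summands are bounded by $sb=o(1)$. By Hoeffding's inequality, its deviation from the mean and the last two terms are $o_\Pr(\sqrt{L/n})$, uniformly in $j$. All scores are therefore at most $(0.76+o_\Pr(1))\sqrt{L/n}$ in absolute value. With high probability, $(\alpha^*,0)$ satisfies the optimality conditions of a strictly convex problem, and so $\hat T=\emptyset$.

On this event $\hat\eta$ and $\widetilde\eta$ are functions of $N$ alone. Let $S(m)$ be the set that the rule returns when it is given the values of these functions at $N=m$. The sets $S(0),\ldots,S(n)$ are determined by the regressors, the random numbers and, in part (ii), the extra sample. With high probability the selected set is $S(N)$.

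\medskip\noindent Step 3. (An expansion for all subsets.) The statements of this step hold with high probability for all $S\subseteq\{1,\ldots,k\}$ simultaneously. Index the first coordinate of $h_i$ by $0$ and put $\bar S=S\cup\{0\}$. Write the fitted index of $\tilde y_i$ in the refit on $S$ as $1+h_i'\delta$, with $\delta$ supported on $\bar S$. The true index is $1+h_i'\delta_0$, where $\delta_0=(0,\beta_0')'$. With $\nu=(1,-\mu')'$,
$$\check\alpha-\alpha_0=\nu'(\delta-\delta_0).$$
Apply Lemma \ref{lem:refit} to the regressors $h_i$ with comparison point $(1,0,\ldots,0)'$. It shows that the refit exists and that $\|\delta\|\lesssim\sqrt{kL/n}$.

Let $q_S=(H_{\bar S\bar S})^{-1}\nu_{\bar S}$, padded with zeros, and put $z_{Si}=h_i'q_S$. By \eqref{eq:basic}, $\|q_S-\nu_{\bar S}\|=o(1)$. Let $R(u)=G(1+u)-G(1)-\gamma_1u$. Multiplying the first order conditions by $q_S$ and using $q_S'H\delta=\nu'\delta$, we obtain the identity
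\begin{equation}\label{eq:identity}
\begin{split}
\gamma_1(\check\alpha-\alpha_0)={}&\En[e_iz_{Si}]+\gamma_1(Hq_S-\nu)'\delta_0\\
&+\En[z_{Si}R(h_i'\delta_0)]-\En[z_{Si}R(h_i'\delta)].
\end{split}
\end{equation}
The vector $Hq_S-\nu$ vanishes on $\bar S$, and its entry $j\notin\bar S$ is $\mu_j+\{(H-I)q_S\}_j$. By \eqref{eq:sizes} and \eqref{eq:basic},
$$(Hq_S-\nu)'\delta_0=\frac{k}{10C_0n}\frac{|J\setminus S|}{s}+o(k/n).$$
Since $|R(u)|\leq u^2$, Lemma \ref{lem:uniform}(ii) and H\"older's inequality bound the third term of \eqref{eq:identity} by $C\|\beta_0\|^2=o(k/n)$.

For the last term, write $\delta=rv$ with $r=\|\delta\|$ and $v=(v_0,v_1')'$ a unit vector. Taylor's theorem gives $|R(u)+\gamma_2u^2/2|\lesssim u^2(1\wedge|u|)$. Split the sample according to whether $|h_i'v|\leq2C_0\sqrt L$. Lemma \ref{lem:uniform}(ii) and H\"older's inequality give
$$\En[|z_{Si}|(h_i'v)^2(1\wedge r|h_i'v|)]\lesssim r\sqrt L+o(1)=o(1).$$
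The same lemma lets us replace $\En[(h_i'q)(h_i'v)^2]$ by its expectation, with error $o(1)$, uniformly over bounded $q=(q_0,q_1')'$. This expectation equals
$$q_0(v_0^2+\|v_1\|^2)+2v_0q_1'v_1\geq q_0-\|q_1\|,$$
which is at least $1/2-o(1)$ at $q=q_S$. Hence $-\En[z_{Si}R(h_i'\delta)]\geq\gamma_2\|\delta\|^2/5$, and
\begin{equation}\label{eq:allS}
\gamma_1(\check\alpha-\alpha_0)\geq\En[e_iz_{Si}]+\frac{\gamma_1k}{10C_0n}\frac{|J\setminus S|}{s}+\frac{\gamma_2}{5}\|\delta\|^2-o(k/n).
\end{equation}
Finally, $|\check w_i-\gamma_1|\leq|h_i'\delta|$, so Lemma \ref{lem:uniform}(ii) gives $\|\En[\check w_ih_ih_i']-\gamma_1H\|=o(1)$. Therefore
\begin{equation}\label{eq:se}
\hat\Sigma_n^2=\nu_{\bar S}'\,\En[\check w_ih_{i\bar S}h_{i\bar S}']^{-1}\nu_{\bar S}\lesssim1.
\end{equation}

\medskip\noindent Step 4. (Every large set overfits.) Given $J$ and $(e_i)$, the variables $\En[e_ig_{ij}]$, $j\notin J$, are independent weighted sums of uniform signs, with $0.1\leq|e_i|\leq1$. By the Berry--Esseen theorem there is $c>0$ such that each has probability at most $1/16$ of lying in $[-c/\sqrt n,c/\sqrt n]$. With high probability at most $k/8$ of them do. As $|J|=o(k)$, it follows that $\|\En[e_ig_{iS}]\|^2\gtrsim k/n$ for all $S$ with $|S|\geq k/4$. On the other hand, the first order conditions give
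$$\|\En[e_ig_{iS}]\|=\|\En[\{G(1+h_i'\delta)-G(1+h_i'\delta_0)\}g_{iS}]\|\leq\tfrac14\|H\|\,(\|\delta\|+\|\beta_0\|).$$
In view of \eqref{eq:sizes}, with high probability
\begin{equation}\label{eq:large}
\|\delta\|^2\gtrsim k/n\quad\text{for all $S$ with }|S|\geq k/4.
\end{equation}

\medskip\noindent Step 5. (The rule cannot exploit the noise term.) Condition on $J$, the regressors, the random numbers and the extra sample, and suppose that $\|H-I\|\leq1/4$. Put $t_i(m)=z_{S(m)i}/\sqrt n$. Then $\sum_it_i(m)^2\leq\|\nu\|^2\|H^{-1}\|\leq2$. For either sign and each $m$,
$$\Ep\big[e^{\pm\sum_it_i(m)e_i}1\{N=m\}\big]=\Ep\big[e^{\pm\sum_it_i(m)e_i}\big]\,\widetilde\Pr(N=m),$$
where under $\widetilde\Pr$ the $\tilde y_i$ are independent with success probabilities $G(1+g_i'\beta_0\pm t_i(m))$. The first factor is at most $e^{1/4}$ by Hoeffding's lemma. Under $\widetilde\Pr$ the variance $V$ of $N$ is at least $cn$, and the characteristic function of $N$ has modulus at most $\exp\{-2V\sin^2(u/2)\}$. Fourier inversion bounds the second factor by $C/\sqrt n$.

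For $M\geq1$, sum over the integers $m$ within $M\sqrt n$ of the conditional mean of $N$. Markov's and Chebyshev's inequalities give
$$\Pr\Big(\Big|\sum_it_i(N)e_i\Big|>u\Big)\leq CMe^{-u}+\frac1{4M^2}.$$
Consequently
\begin{equation}\label{eq:noise}
\En[e_iz_{S(N)i}]=O_\Pr(n^{-1/2})=o_\Pr(k/n).
\end{equation}

\medskip\noindent Step 6. (A small selected set misses half of $J$.) Let $F$ be the event that $|S(m)|<k/4$ and $|J\cap S(m)|>s/2$ for some $m$. In part (i) the sets $S(m)$ are independent of $J$, because the law of the regressors does not involve $J$. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} gives $\Pr(F)\leq(n+1)e^{-s/8}$, which tends to zero by \eqref{eq:orders}.

In part (ii) the same bound would hold if the extra sample were generated with $\alpha=1$ and $\beta=0$. The likelihood ratio of the actual experiment to this one has second moment
$$\big(1+\Ep[\{G(1+g_i'\beta_0)-G(1)\}^2]/\gamma_1\big)^n\leq\exp\{nsb^2/(16\gamma_1)\}\leq e^{s/75}.$$
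By the Cauchy--Schwarz inequality, $\Pr(F)^2\leq(n+1)e^{-s/8+s/75}\to0$.

Thus, with high probability, either $|J\setminus S(N)|\geq s/2$ or $|S(N)|\geq k/4$. In both cases \eqref{eq:allS}, \eqref{eq:large} and \eqref{eq:noise} give $\check\alpha-\alpha_0\geq ck/n$. By \eqref{eq:se}, the length of $\CR$ is $O(n^{-1/2})=o(k/n)$, so $\CR$ misses $\alpha_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a sequence $Q_n\in\mathcal Q_n$. From \eqref{eq:kn}, the monotonicity of $(a_k)$ and the choice of $k$, we have $sL^2\leq k\lesssim(s^2nL)^{1/3}$ and
\begin{equation}\label{eq:tuning}
a_k\leq\kappa\sqrt k\lesssim1,\qquad\kappa^2\geq L^3/n,\qquad\kappa\sqrt s\to0,\qquad(kL)^{3/2}=o(n).
\end{equation}
Let $\theta^\circ$ be a non-random $k$-sparse vector with $\|\theta^\circ-\theta_0\|\leq a_k$, and put $z_i^\circ=d_i-x_i'\theta^\circ$. Write $D$ for the regressors.

\medskip\noindent Step 1. (The weights.) With high probability $\|\eta^*-\widetilde\eta\|_\infty\leq2\sigma\sqrt{\log(p\vee n)}$. In that case $\supp(\bar\eta)\subseteq\supp(\widetilde\eta)$ and $\|\bar\eta-\widetilde\eta\|_\infty\lesssim\kappa$. By Lemma \ref{lem:first}, with high probability
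\begin{equation}\label{eq:etabar}
\|\bar\eta\|_0\leq Cs,\qquad\|\bar\eta-\eta_0\|\leq C\kappa\sqrt s.
\end{equation}
Let $\mathcal G$ be the event that \eqref{eq:etabar} and the conclusions of Lemma \ref{lem:uniform} for $\tx_i$ hold, with $m$ a large multiple of $k$ in part (ii). It is determined by $(D,\eta^*)$, and $\Pr(\mathcal G)\to1$. For non-random $\eta,u,v$, H\"older's inequality gives
\begin{equation}\label{eq:pop}
|\Ep[\{G'(\tx_i'\eta)-w_i\}(\tx_i'u)(\tx_i'v)]|\lesssim\|\eta-\eta_0\|\,\|u\|\,\|v\|.
\end{equation}
Hence, on $\mathcal G$,
\begin{equation}\label{eq:eigen}
\En[\bar w_i(\tx_i'v)^2]\asymp\En[w_i(\tx_i'v)^2]\asymp\En[(\tx_i'v)^2]\asymp\|v\|^2\quad\text{if }\|v\|_0\leq n/L^2.
\end{equation}

\medskip\noindent Step 2. (The stepwise search.) We work on $\mathcal G$. Since $\RSS(A)+\frac34\kappa^2|A|$ decreases along the search, $|\hat A|\lesssim\kappa^{-2}\leq n/L^3$. Let $\bar\theta$ attain $\RSS(\hat A)$ and put $\bar z_i=d_i-x_i'\bar\theta$. Adding control $j$ lowers $\RSS$ by at least $\En[\bar w_i\bar z_ix_{ij}]^2/\En[\bar w_ix_{ij}^2]$. Deleting control $j$ raises it by at most $\bar\theta_j^2\En[\bar w_ix_{ij}^2]$. As no move is available at $\hat A$,
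\begin{equation}\label{eq:stop}
\En[\bar w_i\bar z_ix_{i\hat A}]=0,\qquad\|\En[\bar w_i\bar z_ix_i]\|_\infty\lesssim\kappa,\qquad|\bar\theta_j|\gtrsim\kappa\ \text{ for }j\in\hat A.
\end{equation}
Put $\Delta=\bar\theta-\theta^\circ$. By \eqref{eq:eigen},
$$\|\Delta\|^2\lesssim\En[\bar w_i(x_i'\Delta)^2]=\En[\bar w_iz_i^\circ x_i'\Delta]-\En[\bar w_i\bar z_ix_i'\Delta].$$
Outside $\hat A$ the vector $\Delta$ has at most $k$ non-zero entries, so \eqref{eq:stop} bounds the last term by $C\kappa\sqrt k\|\Delta\|$. For the other term, use Lemma \ref{lem:uniform}(i), then \eqref{eq:pop}, and then the identity $\Ep[w_iz_i^\circ x_i]=\Ep[w_ix_ix_i'](\theta_0-\theta^\circ)$. This bounds it by
$$C\big\{\sqrt{(|\hat A|+k)L/n}+\kappa\sqrt s+a_k\big\}\|\Delta\|.$$
By \eqref{eq:tuning}, $\|\Delta\|^2\lesssim\kappa^2(k+|\hat A|/L^2)$. The last part of \eqref{eq:stop} gives $|\hat A|\leq k+C\|\Delta\|^2/\kappa^2$. Combining these two bounds,
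\begin{equation}\label{eq:size}
|\hat A|\lesssim k,\qquad\|\bar\theta-\theta^\circ\|\lesssim\kappa\sqrt k,\qquad\|\bar\theta\|\lesssim1.
\end{equation}
With Lemma \ref{lem:first}, this shows that $|S|\lesssim k$ with high probability.

\medskip\noindent Step 3. (Passing to the true weights.) On $\RR^n$ define $\langle f,f'\rangle_w=\En[w_if_if_i']$, with norm $\|\cdot\|_w$. For a set $A$ of controls, let $\Pi_A$ be the orthogonal projection onto their span in this inner product, and let $z_A=d-\Pi_Ad$. We work on $\mathcal G$ and the event of Lemma \ref{lem:first}.

A vector $v$ supported on $S\cup\supp(\beta_0)$ has $O(s)$ non-zero entries outside $\hat A$. By \eqref{eq:stop}, \eqref{eq:etabar} and Lemma \ref{lem:uniform}(ii),
\begin{equation}\label{eq:key}
|\langle\bar z,x'v\rangle_w|\leq|\En[\bar w_i\bar z_ix_i'v]|+\En[|\tx_i'(\bar\eta-\eta_0)|\,|\bar z_i|\,|x_i'v|]\lesssim\kappa\sqrt s\,\|v\|.
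\end{equation}
For $A\in\{\hat A,S\}$ we can write $\bar z-z_A=\Pi_A\bar z=x'v^A$, with $v^A$ supported on $A$. Since $\|x'v^A\|_w^2=\langle\bar z,x'v^A\rangle_w$, \eqref{eq:eigen} and \eqref{eq:key} give $\|v^A\|\lesssim\kappa\sqrt s$. For $A=\hat A$ this uses only $\mathcal G$. It follows that
\begin{equation}\label{eq:z}
\begin{gathered}
\|z_A\|_w\asymp1,\qquad\En[|z_{Ai}|^3]\lesssim1,\\
\|z_S-z_{\hat A}\|_{2,n}\lesssim\kappa\sqrt s,\qquad\|z_{\hat A}-z^\circ\|_{2,n}\lesssim\kappa\sqrt k.
\end{gathered}
\end{equation}
Because $\hat T\subseteq S$, we have $\|\beta_{0S^c}\|\leq\|\widetilde\eta-\eta_0\|\lesssim\sqrt{sL/n}$. Using \eqref{eq:key} and the bound on $v^S$,
\begin{equation}\label{eq:ovb}
|\langle z_S,x'\beta_{0S^c}\rangle_w|\lesssim\kappa\sqrt s\sqrt{sL/n}=k/n.
\end{equation}

\medskip\noindent Step 4. (Decoupling $\hat A$ from the outcomes.) Let $\Pr^\dagger$ be the law under which the data are unchanged but $\eta^*\sim N(\eta_0,\sigma^2I)$ is independent of them. Let $\mathcal E=\{\|\widetilde\eta-\eta_0\|^2\leq CsL/n\}$, so that $\Pr(\mathcal E)\to1$, and put
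$$B=\frac{CsL}{n\sigma^2}=\frac{CsL^2}{n\kappa^2}\lesssim s/L.$$
Given data in $\mathcal E$, the likelihood ratio of the two Gaussian laws of $\eta^*$ has second moment at most $e^B$. Their total variation distance is at most $\sqrt B$. Hence, for every event $F$,
\begin{equation}\label{eq:transfer}
\Pr(F\cap\mathcal E)\leq\{e^B\,\Pr^\dagger(F)\}^{1/2},\qquad|\Pr(F\cap\mathcal E)-\Pr^\dagger(F\cap\mathcal E)|\leq\sqrt B.
\end{equation}
Let $M\geq1$ be non-random. Let $\mathcal V$ be a union of at most $e^M$ subspaces of $\RR^n$, each of dimension at most $M$, and suppose that $\mathcal V$ is determined by $(D,\eta^*)$. Under $\Pr^\dagger$, given $(D,\eta^*)$, the $\eps_i$ are independent and centered. Hoeffding's inequality on a $1/2$-net of each unit sphere gives
$$\Pr^\dagger\Big(\sup_{f\in\mathcal V,\ \|f\|_{2,n}\leq1}|\En[\eps_if_i]|>\frac{2t}{\sqrt n}\Big)\leq2(5e)^Me^{-2t^2}.$$
By \eqref{eq:transfer}, under the actual law,
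\begin{equation}\label{eq:subspace}
\sup_{f\in\mathcal V,\ \|f\|_{2,n}\leq1}|\En[\eps_if_i]|\lesssim_P\sqrt{(M+B)/n}.
\end{equation}

We apply \eqref{eq:subspace} three times, taking $\mathcal V=\{0\}$ outside $\mathcal G$. First let $\mathcal V$ be the span of the controls in $\hat A$, with $M\asymp k$. Together with Lemma \ref{lem:first}, which covers $d_i$ and the controls in $\hat T$, this gives
\begin{equation}\label{eq:score}
\|\En[\eps_i(d_i,x_{iS}')']\|\lesssim_P\sqrt{k/n}.
\end{equation}
Next let $\mathcal V=\{(I-\Pi_{\hat A})x'v:\|v\|_0\leq Cs\}$, with $M\asymp sL$. The vector $z_S-z_{\hat A}$ lies in the span of the controls in $S$ and is orthogonal to those in $\hat A$. It therefore belongs to $\mathcal V$ with high probability, and \eqref{eq:z} gives
\begin{equation}\label{eq:swap}
|\En[\eps_i(z_{Si}-z_{\hat Ai})]|\lesssim_P\kappa\sqrt s\sqrt{sL/n}=k/n.
\end{equation}
Last, let $\mathcal V$ be the line through $z_{\hat A}-z^\circ$, with $M=1$. Then
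\begin{equation}\label{eq:line}
\sqrt n\,|\En[\eps_i(z_{\hat Ai}-z_i^\circ)]|\lesssim_P\sqrt{\kappa^2k(1+B)},\qquad\kappa^2kB\lesssim\frac{ksL^2}{n}\leq\frac{k^2}{n}.
\end{equation}

\medskip\noindent Step 5. (Expansion of the refit.) Lemma \ref{lem:refit} with comparison point $\widetilde\eta$, together with \eqref{eq:score}, gives $\|\check\eta-\eta_0\|\lesssim_P\sqrt{k/n}$. The first order conditions imply $\En[\{y_i-G(\tx_i'\check\eta)\}z_{Si}]=0$. Expand $G$ around $\tx_i'\eta_0$, and bound the remainder by Lemma \ref{lem:uniform}(ii). Since $z_S$ is orthogonal to the controls in $S$,
\begin{equation}\label{eq:foc}
\|z_S\|_w^2(\check\alpha-\alpha_0)=\En[\eps_iz_{Si}]+\langle z_S,x'\beta_{0S^c}\rangle_w+O(\|\check\eta-\eta_0\|^2).
\end{equation}
By \eqref{eq:ovb} and \eqref{eq:swap},
\begin{equation}\label{eq:linear}
\|z_S\|_w^2(\check\alpha-\alpha_0)=\En[\eps_iz_{\hat Ai}]+O_\Pr(k/n).
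\end{equation}
Since $\sqrt n\En[\eps_iz_i^\circ]=O_\Pr(1)$, \eqref{eq:tuning} and \eqref{eq:line} show that the right side is $O_\Pr(n^{-1/2}+k/n)$. This is the claimed rate, because $k\leq k_n+o(\sqrt n)$.

By block inversion, $\hat\Sigma_n^{-2}=\min\{\En[\check w_i(d_i-x_i'\theta)^2]:\supp(\theta)\subseteq S\}$. For $\|v\|_0\leq|S|+1$, Lemma \ref{lem:uniform}(ii) gives $|\En[(\check w_i-w_i)(\tx_i'v)^2]|\lesssim\|\check\eta-\eta_0\|\,\|v\|^2$. With \eqref{eq:eigen} and \eqref{eq:z}, this yields
\begin{equation}\label{eq:var}
\hat\Sigma_n^{-2}=\|z_S\|_w^2+o_\Pr(1)=\|z_{\hat A}\|_w^2+o_\Pr(1).
\end{equation}
In particular $\hat\Sigma_n\asymp1$ with high probability.

\medskip\noindent Step 6. (Normality.) Let $k_n=o(\sqrt n)$, so that $k=o(\sqrt n)$. By \eqref{eq:linear} and \eqref{eq:var}, it suffices to show that
$$W=\sqrt n\,\En[\eps_iz_{\hat Ai}]/\|z_{\hat A}\|_w\rightsquigarrow N(0,1).$$
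Now $\kappa^2kB\to0$ by \eqref{eq:line}. Every subsequence thus has a further subsequence along which $B\to0$ or $\kappa^2k(1+B)\to0$.

In the first case, \eqref{eq:transfer} shows that the total variation distance between $\Pr$ and $\Pr^\dagger$ tends to zero. Under $\Pr^\dagger$, given $(D,\eta^*)\in\mathcal G$, $W$ is a standardized sum of independent variables. Its Lyapunov ratio is $O(n^{-1/2})$ by \eqref{eq:z}, so the Berry--Esseen theorem applies.

In the second case, \eqref{eq:z} and \eqref{eq:line} give $W=\sqrt n\En[\eps_iz_i^\circ]/\|z^\circ\|_w+o_\Pr(1)$. The Berry--Esseen theorem applies to this ratio conditionally on $D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Theorem \ref{thm:upper} holds along every sequence $Q_n\in\mathcal Q_n$, which gives the attainability of the rate and the uniform coverage. Theorem \ref{thm:lower}, applied along a subsequence if necessary, gives the negative statements when $k_n/\sqrt n$ is unbounded. When it is bounded, consider the submodel with $p=1$, independent uniform signs $d_i$ and $x_i$, $\beta_0=0$ and $\alpha_0\in[0,1]$. Here $\theta_0=0$. The laws of the sample at $\alpha_0=0$ and $\alpha_0=n^{-1/2}$ are contiguous, so no estimator has error $o_\Pr(n^{-1/2})$ under both.
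\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:original}]
Use the construction in the proof of Theorem \ref{thm:lower} with $k=\lceil n^{3/5}\rceil$, $\rho=1/2$ and $J=\emptyset$. Then $\beta_0=0$, $\alpha_0=1$ and $\theta_0=4\mu/5$. Steps 2--5 of that proof apply, with the term involving $J$ deleted from \eqref{eq:allS}. It remains to show that $|S|\geq k/4$ with high probability.

On the event $\hat T=\emptyset$, the weights $\hat w_i$ share a common value $\gamma_1+o_\Pr(1)$. The loadings $\hat\Gamma_j$ are bounded, because $|x_{ij}|\leq2$ and $\En[\hat v_i^2]\leq\En[\hat w_id_i^2]\leq1/4$. Write
$$u_i=\mu+g_i,\qquad\hat z_i=1-u_i'\hat\theta=h_i'q,\qquad q=(1-\mu'\hat\theta,-\hat\theta')'.$$
Comparing the criterion \eqref{eq:original} at $\hat\theta$ and at zero gives $\En[\hat z_i^2]\leq1$, so $\|q\|\lesssim1$. Also $\nu'q=1$, so $\|q\|^2\geq4/5$. The optimality conditions give $\|\En[\hat z_iu_i]\|_\infty\lesssim\sqrt{L/n}$ and $\En[\hat z_iu_i]'\hat\theta\geq0$. The latter implies $\En[\hat z_i]\geq\En[\hat z_i^2]\gtrsim1$.

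Let $A$ be the set of unselected controls. Since $q_A=0$,
$$\En[\hat z_iu_{iA}]=\mu_A\En[\hat z_i]+\{(H-I)q\}_A.$$
By \eqref{eq:basic}, $\|\mu_A\|\lesssim\sqrt{kL/n}\to0$. As $\|\mu_A\|^2=|A|/(4k)$, we conclude that $|A|=o(k)$ with high probability.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

The lemmas of this section use standard arguments. Let $\mathcal U_m$ be the set of unit vectors with at most $m$ non-zero entries.

\begin{lemma}[Uniform Laws over Sparse Directions]\label{lem:uniform}
Let $X_1,\ldots,X_n$ be i.i.d.\ vectors of dimension at most $n^{C_0}+1$, with $\Ep[\exp\{(X_i'v)^2/C_0^2\}]\leq2$ for all unit $v$. The following hold with high probability.
\begin{enumerate}
\item[(i)] For all $1\leq m\leq n/L$, all $u,v\in\mathcal U_m$, and all $\eta$ with $\|\eta\|_0\leq m$ and $\|\eta\|\leq2C_0$,
$$|(\En-\Ep)[G'(X_i'\eta)(X_i'u)(X_i'v)]|\lesssim\sqrt{mL/n}.$$
\item[(ii)] If $m=m_n$ satisfies $(mL)^{3/2}=o(n)$, then uniformly in $u,v\in\mathcal U_m$,
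\begin{gather*}
\En[|X_i'v|^3]\lesssim1,\qquad\En[|X_i'v|^31\{|X_i'v|>2C_0\sqrt L\}]=o(1),\\
(\En-\Ep)[(X_i'u)(X_i'v)^2]=o(1).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Ep[\|X_i\|^3]\leq n^C$ and, with high probability, $\max_i\|X_i\|\leq n^C$. The averages and expectations bounded below are then Lipschitz in $(u,v,\eta)$, with constants polynomial in $n$. It therefore suffices to bound them on a net of polynomially small mesh, which has at most $e^{CmL}$ points. For this it is enough that each bound fail at a given point with probability at most $e^{-C'mL}$, where $C'$ can be made as large as we wish.

For (i), the summands are sub-exponential and Bernstein's inequality applies. The failure probabilities can be summed over $m$.

For (ii), let $\tau=C_0\sqrt L$ and write $X_i'v=Y_i(v)+Z_i(v)$, where $Y_i(v)$ is $X_i'v$ clipped to $[-\tau,\tau]$. Whenever $Z_i(v)\neq0$ we have $Z_i(v)^2\leq(X_i'v)^2-\tau^2$. Hence $\Ep[\exp\{Z_i(v)^2/C_0^2\}]\leq1+2/n$, which implies $\Ep[|Z_i(v)|^3]\lesssim1/n$. By Chernoff's bound it also implies $\sum_iZ_i(v)^2\lesssim mL$ on the net, and so
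$$\En[|Z_i(v)|^3]\lesssim(mL)^{3/2}/n=o(1).$$
By Hoeffding's inequality, the averages of $|Y_i(v)|^3$ and $Y_i(u)Y_i(v)^2$ are within $C\tau^3\sqrt{mL/n}=o(1)$ of their expectations. The first and third claims now follow from Minkowski's and H\"older's inequalities. The second follows from $|X_i'v|1\{|X_i'v|>2\tau\}\leq2|Z_i(v)|$.
\end{proof}

\begin{lemma}[Error of a Refit]\label{lem:refit}
Consider a logistic model with regressors $X_i$, true coefficient $\eta_0$, weights $w_i$ and errors $\eps_i$. Let $A$ be a set of coordinates and let the comparison point $\eta^\circ$ be supported on $A$. Suppose that $\En[w_i(X_i'v)^2]\gtrsim\|v\|^2$ and $\En[|X_i'v|^3]\lesssim\|v\|^3$ for all $v$ supported on $A\cup\supp(\eta_0)$. If
$$\|\En[\eps_iX_{iA}]\|+\|\eta^\circ-\eta_0\|\leq r$$
and $r>0$ is smaller than a suitable constant, then $\Lambda$ has a unique minimizer $\check\eta$ among the vectors supported on $A$, and $\|\check\eta-\eta_0\|\lesssim r$.
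\end{lemma}

\begin{proof}
Expand $\Lambda(\eta)$ and $\Lambda(\eta^\circ)$ around $\eta_0$, using that $G'$ and $G''$ are bounded. For $\eta$ supported on $A$, this gives
$$\Lambda(\eta)-\Lambda(\eta^\circ)\geq-r\|\eta-\eta^\circ\|+c\|\eta-\eta_0\|^2-C\|\eta-\eta_0\|^3-Cr^2.$$
The right side is positive on the sphere $\|\eta-\eta^\circ\|=Mr$ if $M$ is a large constant and $r$ is small. Since $\Lambda$ is strictly convex on the vectors supported on $A$, its minimizer exists, is unique, and lies inside this sphere.
\end{proof}

\begin{lemma}[The First Step]\label{lem:first}
Suppose that Condition S holds and $sL^2=o(\sqrt n)$. Then, with high probability,
$$\|\En[\eps_i\tx_i]\|_\infty\lesssim\sqrt{L/n},\qquad|\hat T|\lesssim s,\qquad\|\widetilde\eta-\eta_0\|\lesssim\sqrt{sL/n}.$$
\end{lemma}

\begin{proof}
We use the following form of \cite[Lemma 1 and the discussion after it]{BCW}, stated for regressors scaled so that $\psi_j=1$. Suppose that
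\begin{enumerate}
\item[(a)] $\lambda_1/n\geq1.05\,\|\En[\eps_i\tx_i]\|_\infty$;
\item[(b)] $\En[w_i(\tx_i'v)^2]\asymp\En[(\tx_i'v)^2]\asymp\|v\|^2$ for $\|v\|_0\leq s\ell_n$, where $\ell_n\to\infty$;
\item[(c)] $(s\lambda_1/n)\max_i\|\tx_i\|_\infty\to0$.
\end{enumerate}
Then $\|\hat\eta\|_0\lesssim s$ and $\|w_i^{1/2}\tx_i'(\hat\eta-\eta_0)\|_{2,n}\lesssim\lambda_1\sqrt s/n$. Here (b) supplies the restricted eigenvalue bound used in \cite{BCW}, by \cite[Lemma 4.1]{BRT}.

By Lemma \ref{lem:uniform}(i), with high probability $\psi_j\asymp1$ and (b) holds with $\ell_n=L$, so the scaling affects only constants. Since $\lambda_1\asymp\sqrt{nL}$ and $\max_i\|\tx_i\|_\infty\lesssim\sqrt L$ with high probability, (c) holds. By Hoeffding's inequality given the regressors, (a) fails with probability at most
$$2(p+1)\exp\{-2\lambda_1^2/(1.05^2n)\}\leq2(p+1)(n\vee p)^{-1.09}\to0.$$
This proves the first two claims and, by (b), $\|\hat\eta-\eta_0\|\lesssim\sqrt{sL/n}$. The third claim follows from Lemma \ref{lem:uniform}(ii) and Lemma \ref{lem:refit} with comparison point $\hat\eta$.
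\end{proof}

\end{document}
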